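# Linear Dimensionality Reduction for Margin-Based Classification: Optimal Sample Size and Communication in Sensor Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how well a tree-structured sensor network can learn a linear reduction from $D$ to $d$ dimensions, together with a classifier, from $n$ samples and $B$ bits per link. The tree is fixed, measurements lie in the unit ball, labels are held by the fusion center, and the nodes share a random seed. Suppose that $2\le d<D$ and that the conditional mean of the label is a Lipschitz function of $d$ linear statistics. Without a communication limit, the minimax excess error has order $n^{-1/(d+2)}$, uniformly in $D$. This improves the consistency rate of Varshney and Willsky, which is $n^{-1/(2d)}$ for $d\ge3$. If training messages only travel toward the fusion center and $D\ge B^{2/(d+4)}$, the minimax order is $n^{-1/(d+2)}+B^{-1/(d+4)}$. If $d\ge6$ and there are at least two sensors, the minimax order over all protocols is $n^{-1/(d+2)}+(\log B/B)^{1/(d+2)}$, and one broadcast from the fusion center suffices to attain it. The one-way result extends to every $D>d$ and, under a mild condition on the tree, to general margin and noise exponents. Our procedures use exhaustive search and are not computationally efficient for large $D$.

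*Index Terms*—Communication constraints, linear dimensionality reduction, minimax rates, sensor networks, supervised classification.

## I. INTRODUCTION

A sensor network that learns a classifier spends two resources: labeled examples and transmissions. If a few linear statistics of the measurements determine the best decision, then little needs to be sent once those statistics are known. They have to be found first, however, and during training no single node holds both the full measurements and the labels.

Varshney and Willsky [1] proposed minimizing a margin-based loss jointly over a matrix $\mathbf A$ on the Stiefel manifold $\mathcal V(D,d)$ and a decision function on $\mathbb R^d$. Their main guarantee concerns signed distance functions. It assumes that some $\mathbf A^T\mathbf X$ preserves the Bayes error and that training finds a global optimum. The excess error is then stated to be

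$$O_P(n^{-1/3})\ \ (d=1),\qquad O_P\big(n^{-1/4}\sqrt{\log n}\big)\ \ (d=2),\qquad O_P(n^{-1/(2d)})\ \ (d\ge3). \tag{1}$$

The sieve argument behind (1) [2], [3] also needs the function class to contain, or approximate well, the population minimizer of the loss. We read (1) with that hypothesis, and Section IV-A shows that some such hypothesis is necessary. The guarantee is extended to trees in [1], but it is not tied to any amount of communication.

In this paper, we replace (1) by bounds on samples and bits together, for a different learning procedure. When the logistic or hinge minimizer lies in the function class, we obtain the rate $n^{-1/(d+2)}$ or better for fixed $D$. For $2\le d<D$, we determine the bits that one-way training needs, up to constants independent of $D$. For Lipschitz conditional means and large $D$, we show that feedback saves a polynomial factor when $d\ge3$. With $d\ge6$ and at least two sensors, one round of feedback is optimal among all protocols.

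### A. Relationship to Prior Work

For a known subspace, the exponent $1/(d+2)$ and its improvement under the noise condition of [4] are classical [5]. Our margin condition is a version of the margin-noise condition of [6], which is used in [7] for data of low intrinsic dimension. Compositional models built from subsets of coordinates are treated in [8]. The regression bounds of [9] and [10] allow an unknown subspace and grow with $D$. Dimension-free complexity bounds for Lipschitz functions of projections appear in [11]. These works assume centralized data.

Consistency of learning under communication constraints is studied in [12], and sharp nonparametric rates are known when machines hold different samples [13]. Here the nodes hold different coordinates of the same samples. The closest results in that setting concern estimating a correlation [14] and estimating a density at a point [15]; in the latter problem, interaction gains a logarithmic factor. We know of no earlier sharp communication bounds for learning a subspace together with a nonparametric classifier.

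Several of our tools are borrowed.

- Random projection preserves margins [16], and the bit count $K(s)$ below is that of compressing inner products by projection and random rounding [17].
- The one-way lower bound combines a hidden coordinate, as in [18], with an averaged information contraction, as in [19].
- Our subspace criterion is a difference-based variance estimate in the spirit of [20]. The idea that predictability can be estimated with fewer samples than prediction requires appears in [21].
- Lemma 3 follows the method of [14] and the conditioning of [22]. Its logarithmic gain is what our application adds.

### B. Organization of Paper

Section II states the results and analyzes one-way training. Section III proves the matching lower bound and treats feedback. Section IV gives examples and explicit rates, and Section V concludes.

## II. LINEAR DIMENSIONALITY REDUCTION FROM QUANTIZED MEASUREMENTS

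### A. Formulation

There are $m$ sensors in a tree rooted at the fusion center. Sensor $i$ measures $D_i\ge1$ coordinates of $\mathbf X\in\mathbb R^D$, where $D=\sum_iD_i$. The fusion center holds the labels $Y\in\{\pm1\}$ of $n$ independent training samples.

We assume $|\mathbf X|\le1$ in the Euclidean norm, and uniformity in $D$ always refers to this normalization. The cube used in [1] is covered after centering and scaling, which multiplies the constant $L$ below by at most $\sqrt D$.

Let $\eta(\mathbf x)=E[Y\mid\mathbf X=\mathbf x]$ and $y^*=\operatorname{sign}\eta$, with $\operatorname{sign}0=1$. The excess error of a classifier is

$$\mathcal E(\hat y)=\Pr[Y\ne\hat y(\mathbf X)]-\Pr[Y\ne y^*(\mathbf X)]=E\big[|\eta|\,\mathbb I(\hat y\ne y^*)\big].$$

A *protocol* sends bits along the links on a fixed schedule. Each bit may depend on the sender's data, the bits it has received, and a seed $R$ known to all nodes. At most $B$ bits cross each link, counting both directions. The protocol is *one-way* if all bits move toward the root. At the end, the fusion center outputs a classifier. Our lower bounds allow any function of $\mathbf x$ as output, while our procedures output a function of $\hat{\mathbf A}^T\mathbf x$ with $\hat{\mathbf A}\in\mathcal V(D,d)$.

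Fix $\alpha\ge0$, $\beta>0$ and $L\ge4\sqrt d$. Let $\mathcal P$ be the set of distributions for which there are $\mathbf A\in\mathcal V(D,d)$ and a 1-Lipschitz function $\varphi$ such that, for all $v>0$,

$$\Pr[|\eta(\mathbf X)|\le v]\le(Lv)^\alpha, \tag{2}$$

$$E\big[|\eta(\mathbf X)|\,\mathbb I\big(y^*(\mathbf X)\varphi(\mathbf A^T\mathbf X)\le v\big)\big]\le(Lv)^\beta. \tag{3}$$

Condition (2) is empty when $\alpha=0$. Condition (3) is a quantitative form of the assumption that $\mathbf A^T\mathbf X$ preserves the Bayes error. It allows $\eta$ to be discontinuous and to depend on all $D$ coordinates. No density is assumed.

Let $\mathcal L$ be the set of distributions with $\eta(\mathbf x)=\psi(\mathbf A^T\mathbf x)$ for some $\mathbf A\in\mathcal V(D,d)$ and some $L$-Lipschitz $\psi$. Taking $\varphi=\psi/L$ shows that $\mathcal L\subset\mathcal P$ for $\alpha=0$, $\beta=1$.

The *risk* of a protocol over a model is the supremum of $E\,\mathcal E(\hat y)$ over that model. Put

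$$\theta=\frac{1+\alpha}{2+\alpha},\qquad \gamma=d+\frac\beta\theta,\qquad K(s)=D\log\Big(1+\frac1{Ds^2}\Big)\le s^{-2}.$$

Throughout, $0<s\le1/(16\sqrt d)$. The positive constants $c,C$ depend only on $d,m,\alpha,\beta,L$, and never on $n,B,D$ or $s$.

**Theorem 1 (One-way training).**

(a) *Let $1\le d\le D$ and $n(s)=\lceil(s^{-d}+K(s))s^{-\beta/\theta}\rceil$. If $n\ge n(s)$ and $B\ge Cn(s)K(s)$, then some one-way protocol has risk at most $Cs^\beta$ over $\mathcal P$. For $d\ge2$, we have $n(s)\le3s^{-\gamma}$.*

(b) *Let $2\le d<D$. If $\alpha>0$, assume that the number $D_0$ of coordinates measured behind some link satisfies $D/m\le D_0<D$. If $n\le s^{-\gamma}$ or $B\le s^{-\gamma}K(s)$, then every one-way protocol has risk at least $cs^\beta$ over $\mathcal P$. For $\alpha=0$, $\beta=1$, the same holds over $\mathcal L$.*

The condition on the tree holds if the fusion center has at least two children, or if $m\ge2$ and the $D_i$ are equal. The lower bound in terms of $n$ needs no such condition and applies to centralized learners as well.

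**Theorem 2 (Training with feedback).** *Let $2\le d<D$.*

(a) *If $n\ge Cs^{-d-2}$ and $B\ge C\big(s^{-d-2}\log(1/s)+s^{-5-d/2}\big)$, then some protocol with a single broadcast from the fusion center has risk at most $Cs$ over $\mathcal L$.*

(b) *Let $m\ge2$. If $n\le s^{-d-2}$ or $B\le s^{-d-2}\log(1/s)$, then every protocol has risk at least $cs$ over $\mathcal L$.*

For $d\ge6$, the two parts of Theorem 2 match up to constants.

### B. Sketching and Minimization

Let $k=\min\{D,\lceil s^{-2}\rceil\}$. If $k=D$, set $\mathbf S=\mathbf I$. Otherwise, use the seed to draw a $k\times D$ matrix $\mathbf S$ with independent $N(0,1/k)$ entries. Let $\mathbf S_i$ be the columns belonging to sensor $i$, and let $\delta=s/\sqrt m$.

For each sample, sensor $i$ draws from the seed a fresh dither $\mathbf u_i$, uniform on $[-1/2,1/2]^k$. It rounds $\mathbf S_i\mathbf x_i/\delta+\mathbf u_i$ to the nearest integer vector, adds the vectors received from its children, and sends the sum to its parent. The fusion center adds what it receives, subtracts the dithers, and multiplies by $\delta$. It obtains

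$$\tilde{\mathbf x}=\mathbf S\mathbf x+\boldsymbol\zeta .$$

Subtractive dither makes each rounding error uniform and independent of the input [23]. Hence $\boldsymbol\zeta$ is independent of $(\mathbf X,Y,\mathbf S)$, and its coordinates are independent, centered and sub-Gaussian with parameter $s/2$.

Let $[\mathbf z]$ denote the result of projecting $\mathbf z\in\mathbb R^d$ onto $[-1,1]^d$ and then moving it to the center of its cell in a regular grid. We take $N\le Cs^{-d}$ cells of side at most $s$. Let $\mathcal G$ be the set of $k\times d$ matrices with entries in $s\mathbb Z$ and columns of norm at most 4.

Using $n(s)$ samples, the fusion center minimizes

$$\sum_j\ell_{\rm hinge}\big(y_j\,b([\mathbf G^T\tilde{\mathbf x}_j])\big),\qquad \ell_{\rm hinge}(z)=\max\{0,1-z\}, \tag{4}$$

over $\mathbf G\in\mathcal G$ and all labelings $b$ of the cells by $\pm1$. The sum is twice the number of training errors. For fixed $\mathbf G$, the best $b$ is a majority vote in each cell, so one pass through $\mathcal G$ finds a global minimizer $(\hat{\mathbf G},\hat b)$. The output is

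$$\hat y(\mathbf x)=\operatorname{sign}E_{\boldsymbol\zeta}\,\hat b\big([\hat{\mathbf G}^T(\mathbf S\mathbf x+\boldsymbol\zeta)]\big). \tag{5}$$

Wherever (5) disagrees with $y^*$, the randomized rule $\hat b([\hat{\mathbf G}^T\tilde{\mathbf x}])$ disagrees with probability at least $1/2$. Thus (5) has at most twice the excess error of that rule, and it suffices to analyze the latter.

A QR factorization of $\mathbf S^T\hat{\mathbf G}$ writes (5) as a function of $\hat{\mathbf A}^T\mathbf x$ with $\hat{\mathbf A}\in\mathcal V(D,d)$. Once $\hat{\mathbf G}$ is installed at the sensors, classifying a new measurement takes $d$ real numbers per link.

### C. Complexity

By comparison of volumes, a ball of radius $\varrho$ about the origin contains at most $(5+5\varrho/\sqrt k)^k$ points of $\mathbb Z^k$. We have $ks^2\le2$, and $K(s)$ increases with $D$. For $\varrho\le C/s$, the logarithm of the count is therefore at most $CK(s)$. In particular,

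$$\log|\mathcal G|\le CK(s). \tag{6}$$

The same count bounds the messages. Let $\mathbf x'$ be the part of $\mathbf x$ measured behind a link, padded with zeros. If $|\mathbf S\mathbf x'|\le2$, the integer vector on that link has norm at most $2/\delta+m\sqrt k\le4m/s$. It can then be sent with $CK(s)$ bits. A node whose vector exceeds this bound sends zero instead.

For every $|\mathbf v|\le1$,

$$\Pr[|\mathbf S\mathbf v|>2]\le e^{-1/(2s^2)}. \tag{7}$$

This is trivial for $\mathbf S=\mathbf I$ and follows from Gaussian concentration otherwise. Our protocols use a number of samples polynomial in $1/s$. The probability of any overflow is thus at most $Cs^\beta$, and we may analyze the protocols without overflow at that additive cost.

Although $\mathcal G$ is small, it contains an adequate substitute for any Stiefel matrix.

**Lemma 1.** *Fix $\mathbf A\in\mathcal V(D,d)$. Form $\mathbf G^*$ by rounding the entries of $\mathbf S\mathbf A$ to neighboring multiples of $s$, independently and without bias. Then $\Pr[\mathbf G^*\notin\mathcal G]\le de^{-1/(2s^2)}$. For every $|\mathbf x|\le1$ and $p\ge1$, the error $\Delta(\mathbf x)=|[\mathbf G^{*T}\tilde{\mathbf x}]-\mathbf A^T\mathbf x|$ satisfies $E\Delta(\mathbf x)^p\le C_ps^p$.*

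*Proof:* Rounding changes a column by at most $s\sqrt k\le\sqrt2$ in norm, so (7) gives the first claim. For corresponding columns $\mathbf a$ of $\mathbf A$ and $\mathbf g$ of $\mathbf G^*$, write

$$\mathbf g^T\tilde{\mathbf x}-\mathbf a^T\mathbf x=(\mathbf a^T\mathbf S^T\mathbf S\mathbf x-\mathbf a^T\mathbf x)+(\mathbf S\mathbf a)^T\boldsymbol\zeta+(\mathbf g-\mathbf S\mathbf a)^T\tilde{\mathbf x}.$$

The first term is either zero or an average of $k\ge s^{-2}$ independent centered variables with bounded sub-exponential norm. Given $\mathbf S$, the second is sub-Gaussian with parameter $s|\mathbf S\mathbf a|/2$. Given $(\mathbf S,\boldsymbol\zeta)$, the third is sub-Gaussian with parameter $s|\tilde{\mathbf x}|/2$.

Every moment of $|\mathbf S\mathbf a|$ and $|\tilde{\mathbf x}|$ is bounded, because $s\sqrt k\le\sqrt2$. Each term therefore has $L_p$ norm at most $C_ps$. Finally, $\mathbf A^T\mathbf x\in[-1,1]^d$, so projection onto the cube does not increase the error, and moving to a cell center adds at most $s\sqrt d$. ∎

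### D. Consistency

We use the standard bound for a finite class. The classifiers in it may depend on $(\mathbf X,\boldsymbol\zeta)$, since adjoining independent noise changes neither $\eta$ nor (2).

**Lemma 2.** *Under (2), a minimizer $\hat h$ of the training error on $n'$ samples over a finite class $\mathcal H$ satisfies*

$$E\,\mathcal E(\hat h)\le3\min_{h\in\mathcal H}\mathcal E(h)+C\big(\log(2|\mathcal H|)/n'\big)^\theta.$$

*Proof:* For every $v>0$, we have $\Pr[h\ne y^*]\le(Lv)^\alpha+\mathcal E(h)/v$. Hence the excess loss of $h$ has variance at most $C\mathcal E(h)^{\alpha/(1+\alpha)}$.

Apply Bernstein's inequality, a union bound, and Young's inequality. With probability at least $1-e^{-u}$, the empirical excess error of every $h$ differs from $\mathcal E(h)$ by at most

$$\mathcal E(h)/2+C\big((\log(2|\mathcal H|)+u)/n'\big)^\theta.$$

Compare $\hat h$ with the best $h$ and integrate over $u$. ∎

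*Proof of Theorem 1(a):* Given $\mathbf S$, the class in (4) has logarithmic size at most $C(s^{-d}+K(s))$, by (6). The last term in Lemma 2 is thus at most $Cs^\beta$.

For the first term, take $\mathbf A,\varphi$ from (3) and consider $h^*=\operatorname{sign}\varphi([\mathbf G^{*T}\tilde{\mathbf x}])$. It belongs to the class except with probability $Cs^\beta$. Since $\varphi$ is 1-Lipschitz, $h^*\ne y^*$ implies

$$y^*(\mathbf x)\varphi(\mathbf A^T\mathbf x)\le\Delta(\mathbf x).$$

Split the points according to whether the left side is at most $s$ or lies in $(2^ls,2^{l+1}s]$. Condition (3) and Lemma 1 with $p=\beta+1$ give

$$E\,\mathcal E(h^*)\le(Ls)^\beta+C\sum_{l\ge0}(L2^{l+1}s)^\beta2^{-l(\beta+1)}\le Cs^\beta. \tag{8}$$

The bit count was established in Section II-C. ∎

The procedure is also consistent under the sole assumption that some $\mathbf A^T\mathbf X$ preserves the Bayes error. Run it with $\alpha=0$, $\beta=1$ and $s\to0$. Only (8) used condition (3).

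Lipschitz functions are dense in $L_1$ of the law of $\mathbf A^T\mathbf X$, and rescaling does not change signs. So for each $\epsilon>0$ there is a 1-Lipschitz $\varphi$ with $E[|\eta|\mathbb I(y^*\varphi\le0)]\le\epsilon$. Lemma 1 then gives $E\,\mathcal E(h^*)\le\epsilon+o(1)$, and hence $E\,\mathcal E(\hat y)\to0$.

## III. COMMUNICATION IN TREE-STRUCTURED NETWORKS

Both lower bounds use the following reduction. Let $b_1,\dots,b_{N_0}$ be independent uniform signs. Suppose that on a *noisy* set of probability $p$,

$$\eta(\mathbf x)=t\,\sigma(\mathbf x)\,b_{a(\mathbf x)},$$

where $\sigma(\mathbf x)$ is a sign and $a(\mathbf X)$ is uniform on $\{1,\dots,N_0\}$ given that $\mathbf X$ is noisy. Suppose that the law of $\mathbf X$ and the values of $\eta$ elsewhere do not depend on $b$. Let $O$ contain everything available to the fusion center, as well as the maps $a$ and $\sigma$.

At a new noisy point, $\sigma\hat y$ is a guess of $b_a$. By Pinsker's inequality and independence of the signs,

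$$\sum_aE\big(E[b_a\mid O]\big)^2\le2I(b;O).$$

The guess is therefore wrong with probability at least $\frac12\big(1-\sqrt{2I(b;O)/N_0}\big)$. Thus

$$I(b;O)\le N_0/8\quad\Longrightarrow\quad E\,\mathcal E(\hat y)\ge pt/4. \tag{9}$$

A sign of mean $t$ has relative entropy at most $t^2$ from a uniform sign. So even for the full training set,

$$I(b;O)\le npt^2. \tag{10}$$

Below, $j$ indexes samples, superscripts index coordinates, $\rho=1/(2\sqrt d)$, and $h(x)=x\log x-x+1$.

### A. Networks Without Feedback

*Proof of Theorem 1(b):* Choose a link with $D_0\ge D/m$ coordinates behind it, and with $D_0<D$ if $\alpha>0$. For $\alpha=0$, the largest branch at the root will do. Set

$$q=\min\{D_0,\ D-d,\ \lfloor(16s)^{-2}\rfloor\},\qquad J=\lfloor1/(16s\sqrt q)\rfloor\ge1.$$

Then

$$q\log(2J)\ge cK(s). \tag{11}$$

Indeed, if the third entry attains the minimum, then $q\ge cs^{-2}\ge cK(s)$. Otherwise $q\ge D/\max\{m,d+1\}$ and $\log(2J)\ge c\log(1+1/(Ds^2))$.

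*The distributions.* Let $t=c_1s^{\beta/(1+\alpha)}$, with $c_1\le1/2$ to be chosen, and let $p=t^\alpha$. The vector $\mathbf X$ has $q$ coordinates $U^{(1)},\dots,U^{(q)}$ behind the link, $d$ further coordinates $W^{(1)},\dots,W^{(d)}$, and zeros elsewhere. If $\alpha>0$, we choose $W^{(d)}$ not to be behind the link. The coordinates are independent, with the following laws.

- Each $U^{(l)}$ is uniform on $\{4s,8s,\dots,8Js\}$.
- $W^{(1)}$ is uniform on $8Js\mathbb Z\cap[0,\rho]$.
- $W^{(2)},\dots,W^{(d-1)}$ are uniform on $4s\mathbb Z\cap[0,\rho]$.
- With probability $p$, $W^{(d)}$ is uniform on $4s\mathbb Z\cap[0,\rho]$, and the point is noisy. Otherwise $W^{(d)}=-\rho$.

Both $|U|$ and $|W|$ are at most $1/2$, so $|\mathbf X|\le1$.

For $1\le a\le J$ and each noisy value $w$, draw a sign $b_{a,w}$. There are $N_0\ge\frac12(\rho/4s)^d$ such signs. Define

$$\xi(a,w)=b_{a,w},\qquad \xi(a+J,w)=-b_{a,w}.$$

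Draw $\iota$ uniformly from $\{1,\dots,q\}$. Set $\eta=t\,\xi(U^{(\iota)}/4s,W)$ at noisy points and $\eta=1$ elsewhere.

To verify membership in $\mathcal P$, use the Stiefel matrix defined by

$$\mathbf A^T\mathbf X=\big((U^{(\iota)}+W^{(1)})/\sqrt2,\ W^{(2)},\dots,W^{(d)}\big). \tag{12}$$

Distinct noisy values of $(U^{(\iota)},W)$ have images at least $2s$ apart. These images are at least $\rho$ from those of the other points. Assigning $s\xi$ to the former and $\rho/2$ to the latter is therefore 1-Lipschitz, and it extends to a 1-Lipschitz $\varphi$ on $\mathbb R^d$.

Condition (2) holds because $p=t^\alpha$. The left side of (3) is zero for $v<s$. It is at most $pt\le s^\beta$ for $s\le v<\rho/2$, and at most $1\le(Lv)^\beta$ for $v\ge\rho/2$. When $\alpha=0$ and $\beta=1$, we have $\eta=c_1\varphi(\mathbf A^T\mathbf X)$, so the distribution is in $\mathcal L$.

*The information bound.* Let $\Pi$ be the message crossing the link. The fusion center's knowledge is determined by

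$$O=(\iota,R,\Pi,W_{1:n},Y_{1:n}).$$

Let $\nu_j$ be the conditional law of $U_j$ given $(R,\Pi,W_{1:n},U_{1:j-1})$. It is independent of $(b,\iota)$. It is also independent of whether sample $j$ is noisy: either $p=1$, or $\Pi$ does not depend on $W^{(d)}_{1:n}$.

Since $b$ is independent of $(\iota,R,\Pi,W_{1:n})$, the information $I(b;O)$ is the drop in the conditional entropy of $Y_{1:n}$ when $b$ is revealed. Before the revelation, that entropy is at most $np\log2$. After it, apply the chain rule and condition the $j$th term further on $U_{1:j-1}$, which makes the earlier labels irrelevant. This gives

$$I(b;O)\le t^2\sum_jE\Big[\mathbb I(j\text{ noisy})\,\big(E_{U\sim\nu_j}\xi(U^{(\iota)}/4s,W_j)\big)^2\Big]. \tag{13}$$

For any law $\nu$ on $\{1,\dots,2J\}$, with $\mu$ uniform on that set,

$$E_b(E_\nu\xi)^2=\sum_{a\le J}\big(\nu(a)-\nu(a+J)\big)^2\le2\sum_{a\le2J}\Big(\nu(a)-\frac1{2J}\Big)^2\le\frac{8\,\mathrm{KL}(\nu\|\mu)}{\log(2J)}. \tag{14}$$

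For the last step, note that $\mathrm{KL}(\nu\|\mu)=E_\mu h(2J\nu)$. The ratio

$$\frac{h(x)}{(x-1)^2}=\int_0^1\frac{1-u}{1+u(x-1)}\,du$$

decreases in $x$. On $[0,2J]$ it is therefore at least $h(2J)/(2J)^2\ge\log(2J)/(8J)$, which proves (14).

Now average over $\iota$. The relative entropies of the $q$ marginals of $\nu_j$ sum to at most $\mathrm{KL}(\nu_j\|\mu^{\otimes q})$. Moreover,

$$\sum_jE\,\mathrm{KL}(\nu_j\|\mu^{\otimes q})=I(U_{1:n};\Pi\mid R,W_{1:n})\le B.$$

Combining this with (11), (13) and (14) gives $I(b;O)\le Cpt^2B/K(s)$.

We have $pt^2=c_1^{2+\alpha}s^{\beta/\theta}$. Under either hypothesis of the theorem, the last bound or (10) yields $I(b;O)\le Cc_1^{2+\alpha}s^{-d}$. This is at most $N_0/8$ for small $c_1$. By (9), the risk is at least $t^{1+\alpha}/4=cs^\beta$. ∎

### B. Networks With One Round of Feedback

One-way training pays for a full sketch of every sample that it uses. With feedback, the subspace can be chosen from a subsample that may be too small to learn the classifier. The remaining samples are then sent in reduced form.

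Fix a surjection $\Gamma:[0,1]\to[-1,1]^d$ satisfying $|\Gamma(u)-\Gamma(v)|\le C|u-v|^{1/d}$; a Peano–Hilbert curve has this property [24]. Choose one preimage for each cell center, and order the centers by these preimages. Put

$$M=\lceil s^{-d}\rceil,\qquad r=2\lceil s^{d/2-3}\rceil,\qquad n_1=rM.$$

Then $s^{-3-d/2}\le n_1\le C(s^{-d}+s^{-3-d/2})$.

*First sweep.* The network sends the sketches of $n_1$ samples. For each $\mathbf G\in\mathcal G$, the fusion center sorts these samples by the order of $[\mathbf G^T\tilde{\mathbf x}_j]$, breaking ties by index. It cuts the list into $M$ consecutive groups of size $r$ and computes

$$T(\mathbf G)=\frac r{r-1}\sum_{\text{groups }g}\ \sum_{j\in g}(y_j-\bar y_g)^2,$$

where $\bar y_g$ is the group mean. It broadcasts a minimizer $\hat{\mathbf G}$.

*Second sweep.* For $\lceil s^{-d-2}\rceil$ new samples, each sensor multiplies its own rounded vector by the integer matrix $\hat{\mathbf G}^T/s$. The products are added along the tree. The fusion center recovers $\hat{\mathbf G}^T\tilde{\mathbf x}_j$ exactly, labels the cells by majority vote, and outputs (5).

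*Proof of Theorem 2(a):* The first sweep and the broadcast cost at most $Cn_1s^{-2}$ bits per link. In the second sweep, each message consists of $d$ integers of size at most $Cs^{-2}$, apart from overflow. These costs fit the stated budget. The total number of samples is at most $Cs^{-d-2}$, since $d\ge2$.

Given $\mathbf S$, define

$$v(\mathbf G)=E\operatorname{Var}\big(\eta(\mathbf X)\mid[\mathbf G^T\tilde{\mathbf X}]\big).$$

Labeling each cell by the sign of its conditional mean gives excess error at most $\sqrt{v(\mathbf G)}$. By Lemma 2 with $\alpha=0$, the second sweep has expected excess error at most $3E\sqrt{v(\hat{\mathbf G})}+Cs$. It remains to show that $Ev(\hat{\mathbf G})\le Cs^2$.

Let $Q(\mathbf G)$ be $T(\mathbf G)$ with each $y_j$ replaced by $\eta_j=\eta(\mathbf x_j)$. Set $\lambda=\log|\mathcal G|+s^{-2}\le Cs^{-2}$.

*Step 1: Minimizing $T$ nearly minimizes $Q$.* Condition on the measurements and their sketches, and write $\mathbf y=\boldsymbol\eta+\boldsymbol\epsilon$. Let $\mathbf H$ have entry $1/(r-1)$ at distinct indices in the same group, and zero elsewhere. Then

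$$T=\mathbf y^T(\mathbf I-\mathbf H)\mathbf y=|\boldsymbol\epsilon|^2+Q+2\boldsymbol\epsilon^T(\mathbf I-\mathbf H)\boldsymbol\eta-\boldsymbol\epsilon^T\mathbf H\boldsymbol\epsilon.$$

Here $|(\mathbf I-\mathbf H)\boldsymbol\eta|^2\le2Q$, $\|\mathbf H\|_{\rm op}\le1$ and $\|\mathbf H\|_F^2\le2M$. The $\epsilon_j$ are independent, centered and bounded by 2, and $\mathbf H$ has zero diagonal.

The Hanson–Wright inequality [25] therefore bounds $|\boldsymbol\epsilon^T\mathbf H\boldsymbol\epsilon|$ by $C(\|\mathbf H\|_F\sqrt\lambda+\|\mathbf H\|_{\rm op}\lambda)$, except with probability $2e^{-\lambda}$. Hoeffding's inequality bounds the linear term by $C\sqrt{Q\lambda}$ with the same exception. With probability at least $1-4e^{-1/s^2}$, every $\mathbf G\in\mathcal G$ thus satisfies

$$\big|T(\mathbf G)-|\boldsymbol\epsilon|^2-Q(\mathbf G)\big|\le\tfrac12Q(\mathbf G)+C(\sqrt{M\lambda}+\lambda)\le\tfrac12Q(\mathbf G)+Cn_1s^2.$$

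The term $|\boldsymbol\epsilon|^2$ is common to all candidates. On this event, if $\mathbf G^*\in\mathcal G$, then

$$Q(\hat{\mathbf G})\le3Q(\mathbf G^*)+Cn_1s^2. \tag{15}$$

*Step 2: $Q(\mathbf G^*)$ is small.* Let $\omega_g$ be the diameter of the cell centers in group $g$. The groups occupy parameter intervals of $\Gamma$ with disjoint interiors, so $\sum_g\omega_g^d\le C$. Hölder's inequality gives

$$\sum_g\omega_g^2\le CM^{1-2/d}\le CMs^2.$$

Within group $g$, each $\eta_j$ is within $L(\Delta(\mathbf x_j)+\omega_g)$ of the value of $\psi$ at the group's first center. By Lemma 1,

$$EQ(\mathbf G^*)\le C\sum_jE\Delta(\mathbf X_j)^2+CrMs^2\le Cn_1s^2. \tag{16}$$

*Step 3: $Q$ controls $v$.* Fix $\mathbf S$ and $\mathbf G$, and split each group into consecutive pairs. Then

$$Q\ge\tfrac12\sum_{\text{pairs}}(\eta_j-\eta_l)^2.$$

Given all the cell indices, the pairing is fixed and the $\eta_j$ are independent. Each squared difference lies in $[0,4]$, and its conditional mean is at least the sum of the two conditional variances.

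Use the inequality $Ee^{-Z}\le e^{-EZ/2}$, valid for $0\le Z\le1$. Apply it first to the pairs, given the cell indices, and then to the independent cell indices. This yields

$$Ee^{-Q(\mathbf G)/2}\le e^{-n_1v(\mathbf G)/16}.$$

By Markov's inequality and a union bound, with probability at least $1-e^{-1/s^2}$,

$$n_1v(\mathbf G)\le8Q(\mathbf G)+16\lambda\quad\text{for all }\mathbf G\in\mathcal G. \tag{17}$$

Finally, $\lambda\le Cn_1s^2$, $v\le1$, and all exceptional events have total probability at most $Cs^2$. Equations (15)–(17) give $Ev(\hat{\mathbf G})\le Cs^2$. ∎

### C. Networks With Arbitrary Interaction

The logarithm in Theorem 2(a) pays for identifying the cell of each sample. To show that it is necessary, we split one reduced coordinate between two sensors. In the next lemma, densities and norms refer to the uniform law $\mu$ on $\mathbb Z_{2J}$.

**Lemma 3.** *Let $(U_j,W_j)$, $j\le n$, be independent pairs with densities $1+t\xi_j(u+w)$, where $0\le t\le1/2$ and each $\xi_j:\mathbb Z_{2J}\to\{\pm1\}$ has mean zero. Let $\Pi$ be the transcript of a deterministic $B$-bit protocol between a party holding $U_{1:n}$ and one holding $W_{1:n}$. Write $P_t$ for the law of $(\Pi,W_{1:n})$. Then*

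$$\mathrm{KL}(P_t\|P_0)\le Ct^2B.$$

*If every normalized Fourier coefficient of every $\xi_j$ has modulus at most $J^{-1/4}$, the bound improves to $Ct^2B/\log(2J)$.*

*Proof:* Abbreviate $U=U_{1:n}$ and $W=W_{1:n}$; each is uniformly distributed. The inputs producing a given transcript form a rectangle $\mathcal A_\Pi\times\mathcal B_\Pi$. Bound $I(U;W\mid\Pi)$ from above by using the uniform law on $\mathcal A_\Pi$ as the reference law for $U$. This gives

$$I(U;W\mid\Pi)\le I(U;W)-E\log\frac{\Pr[U\in\mathcal A_\Pi\mid W]}{\mu^{\otimes n}(\mathcal A_\Pi)}=I(U;W)-\mathrm{KL}(P_t\|P_0),$$

where the probability is evaluated with the set $\mathcal A_\Pi$ held fixed. With $\Sigma_j=(U_{1:j-1},W_{j+1:n})$, the chain rule implies

$$\mathrm{KL}(P_t\|P_0)\le\sum_j\big[I(U_j;W_j)-I(U_j;W_j\mid\Pi,\Sigma_j)\big]. \tag{18}$$

*One sample.* Fix $j$ and write $\xi=\xi_j$. Given $(\Sigma_j,U_j,W_j)$, the remaining inputs of the two parties are independent. The probability of a transcript therefore factors into a function of $U_j$ and a function of $W_j$. Normalize these factors to densities $f$ and $g$. The conditional density of $(U_j,W_j)$ given $(\Pi,\Sigma_j)$ is

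$$F(u,w)=\frac{f(u)g(w)(1+t\xi(u+w))}Z,\qquad Z=1+tE_f\,\Xi g,$$

where $\Xi g(u)=E_{w\sim\mu}[\xi(u+w)g(w)]$.

The variable $Z\in[1/2,3/2]$ is the likelihood ratio of $(\Pi,\Sigma_j)$ against the model in which the $j$th pair is made independent. Hence $E(1/Z)=1$.

The mutual information under $F$ equals $\mathrm{KL}(F\|f\otimes g)-\mathrm{KL}(F_U\|f)-\mathrm{KL}(F_W\|g)$, where $F_U,F_W$ are the marginals. Also $E\,\mathrm{KL}(F\|f\otimes g)=I(U_j;W_j)-E\log Z$. The $j$th term of (18) is therefore

$$E\big[\log Z+\mathrm{KL}(F_U\|f)+\mathrm{KL}(F_W\|g)\big]\le6t^2E\big[E_f(\Xi g)^2+E_g(\Xi f)^2\big]. \tag{19}$$

For the inequality, we bounded the marginal divergences by chi-square divergences and used

$$E\log Z=E[\log Z+1/Z-1]\le E[(Z-1)^2/Z].$$

*The total information.* Write $H(f)=E_\mu f\log f=E_\mu h(f)$. Given $W_j=w$, the prior law $\pi$ of $U_j$ has density between $1/2$ and $3/2$. Its posterior is proportional to $f\pi$. The relative entropy of the posterior from the prior is

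$$\frac1{E_\pi f}\inf_{a>0}E_\pi\big[f\log(f/a)-f+a\big]\ge\frac13H(f),$$

because the integrand is nonnegative. Consequently,

$$\tfrac13EH(f)\le I(U_j;\Pi\mid\Sigma_j,W_j)\le I(U_j;\Pi\mid U_{1:j-1},W).$$

The second inequality holds because $W_{1:j-1}$ is independent of $U_j$ given $(\Sigma_j,W_j)$. The right sides sum to $I(U;\Pi\mid W)\le B$. The same argument in reverse order applies to $g$, so

$$\sum_jE\big[H(f_j)+H(g_j)\big]\le6B. \tag{20}$$

Since $\Xi1=0$, Pinsker's inequality gives $(\Xi g)^2\le2H(g)$, and likewise for $f$. Equations (18)–(20) prove the first assertion.

*The logarithmic gain.* Under the Fourier condition, $\Xi$ has $L_2$ operator norm at most $J^{-1/4}$. We may assume $\tau=J^{1/8}\ge e^2$, since the first assertion covers bounded $J$.

For $x>\tau$, we have $h(x)\ge\frac12x\log\tau$. For $x\le\tau$, we have $h(x)\ge(x-1)^2/(2\tau)$. Split $g-1=g'+g''$ according to whether $g\le\tau$ or $g>\tau$. Then

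$$\|g'\|_2^2\le2\tau H(g),\qquad\|g'\|_1\le2,\qquad\|g''\|_1\le\min\{1,\,2H(g)/\log\tau\}.$$

In particular, $(\Xi g'')^2\le2H(g)/\log\tau$. Splitting $f$ at the same threshold gives

$$E_f(\Xi g')^2\le\tau\|\Xi g'\|_2^2+4E_\mu[f\,\mathbb I(f>\tau)]\le2J^{-1/4}H(g)+\frac{8H(f)}{\log\tau}.$$

Thus $E_f(\Xi g)^2\le C(H(f)+H(g))/\log(2J)$, and symmetrically with $f$ and $g$ exchanged. Substitute these bounds into (19) and use (20). ∎

*Proof of Theorem 2(b):* Choose the link of a leaf sensor. Let $U$ be a coordinate of that sensor and $W^{(1)}$ a coordinate of another sensor. Let $W'=(W^{(2)},\dots,W^{(d)})$ be any $d-1$ further coordinates, and set all others to zero.

Put $J=\lfloor\rho/(8s)\rfloor\ge1$. Take $U$ and $W^{(1)}$ uniform on $\{4s,\dots,8Js\}$, and the coordinates of $W'$ uniform on $4s\mathbb Z\cap[0,\rho]$, all independently.

For each value $w'$, define $\xi(\cdot,w')$ on $\mathbb Z_{2J}$ from $J$ independent signs, with $\xi(a+J,w')=-\xi(a,w')$. This uses $N_0\ge cs^{-d}$ signs. Set

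$$\eta=t\,\xi\big((U+W^{(1)})/4s\bmod2J,\ W'\big),\qquad t=c_1s.$$

As in (12), this is a 1-Lipschitz function of a $d$-dimensional orthogonal projection. The distribution is therefore in $\mathcal L$, and (9) applies with $p=1$.

Reveal $R$, the labels and $W'_{1:n}$ to every node. Their joint law does not depend on $b$ or $t$. Conditionally on them, the bits crossing the chosen link form a protocol covered by Lemma 3, with $\xi_j=Y_j\xi(\cdot,W'_j)$.

By Hoeffding's inequality, each Fourier coefficient exceeds $J^{-1/4}$ in modulus with probability at most $4e^{-\sqrt J/4}$ over $b$. There are at most $Cs^{-d}$ coefficients in all. The Fourier condition thus fails with probability at most $C/\log(1/s)$.

Use the second assertion of Lemma 3 when the condition holds, and the first otherwise. The law of the observations at $t=0$ does not depend on $b$, so it may serve as the reference law for the mutual information. We obtain

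$$I(b;O)\le Ct^2B/\log(1/s).$$

Under either hypothesis of the theorem, this bound or (10) gives $I(b;O)\le Cc_1^2s^{-d}$. Choose $c_1$ small and apply (9). ∎

## IV. EXAMPLES AND RESULTS

### A. Illustrative Example

Preservation of the Bayes error does not by itself imply (1). Let $D=d=1$. Put probability $2/3$ on $(X,Y)=(0,+1)$ and probability $1/3$ on $(0.01,-1)$.

A 1-Lipschitz function that classifies both points correctly has magnitude at most $0.01$ at both. Its expected logistic loss therefore exceeds $0.68$. The signed distance function $\log2-x$ has expected loss below $0.64$. By the law of large numbers, the unregularized empirical minimizer eventually misclassifies one of the two points, although the Bayes error is zero.

### B. Classification Error for Different Reduced Dimensions

Suppose now that the population minimizer of the loss is $\varphi(\mathbf A^T\mathbf x)$, with $\varphi$ a signed distance function.

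For the logistic loss, $\eta=\tanh(\varphi/2)$. The distribution is then in $\mathcal L$, and (2) implies (3) with $\beta=1+\alpha$. For the hinge loss, $y^*\varphi\ge1$ wherever $\eta\ne0$, so (3) holds for every $\beta$.

With enough bits, Theorem 1(a) gives in both cases

$$E\,\mathcal E(\hat y)\le Cn^{-(1+\alpha)/(d+2+\alpha)}\qquad(d\ge2).$$

Even at $\alpha=0$, this removes the logarithm from (1) for $d=2$ and improves its exponent for every $d\ge3$. For $d=1$ and fixed $D$, Theorem 1(a) recovers $n^{-1/3}$.

### C. Classification Error for Different Networks

Let $2\le d<D$ and $n,B\ge2$. Under the condition on the tree in Theorem 1(b), the one-way minimax risk over $\mathcal P$ has order

$$n^{-\beta/\gamma}+s_B^\beta,\qquad\text{where } s_B^{-\gamma}K(s_B)=B.$$

To see this, apply the two parts of Theorem 1 with $s$ a suitable constant multiple of $\max\{n^{-1/\gamma},s_B\}$. When that quantity is not small, the risk is of constant order. For fixed $D$, we have $s_B\asymp(\log B/B)^{1/\gamma}$. For $D\ge B^{2/(\gamma+2)}$, we have $s_B\asymp B^{-1/(\gamma+2)}$.

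Table I lists the consequences of both theorems for $\mathcal L$.

**TABLE I.** Minimax risk over $\mathcal L$ for a fixed tree with $m\ge2$ and $D>d$.

| Training | Range | Risk |
|---|---|---|
| Centralized | $d\ge2$ | $\asymp n^{-1/(d+2)}$ |
| One-way | $d\ge2$, $D\ge B^{2/(d+4)}$ | $\asymp n^{-1/(d+2)}+B^{-1/(d+4)}$ |
| Any protocol | $d\ge6$ | $\asymp n^{-1/(d+2)}+(\log B/B)^{1/(d+2)}$ |
| One broadcast | $3\le d\le5$ | $\le C\big(n^{-1/(d+2)}+B^{-2/(d+10)}\big)$ |

Suppose that $D\ge n^{2/(d+2)}$. To match the centralized rate, one-way training needs order $n^{2/(d+2)}$ bits per sample on some link. For $d\ge6$, one broadcast reduces this to order $\log n$ on every link, and further interaction cannot improve the order. In this sense, downstream messages such as those used in [1] are necessary for economical training.

## V. CONCLUSION

We have strengthened the consistency guarantee for joint linear dimensionality reduction and classification into a minimax statement about samples and bits. For $2\le d<D$, the one-way bounds match up to constants, under a mild condition on the tree when $\alpha>0$. For Lipschitz conditional means, $d\ge6$ and at least two sensors, the bounds match over all protocols.

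We have not determined the optimal interactive communication for $2\le d\le5$ or for general $\mathcal P$, and we claim no optimality for $d=1$. Our constants depend on the number of sensors, and the choice of $s$ uses $d$, $\alpha$ and $\beta$. The search over $\mathcal G$ examines up to $e^{CK(s)}$ matrices. This number is polynomial in $1/s$ for fixed $D$, but not uniformly in $D$. Nothing here shows that coordinate descent attains the same rates.
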